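# Calibration on Principal Components when the Dimension is Chosen by Positivity of the Weights

Claude

*Autonomous unpublished manuscript*

*Abstract:* For surveys with many auxiliary variables, Cardot, Goga and Shehzad proposed to calibrate on the first principal components, keeping as many as possible subject to all the weights being positive. We ask what this rule selects and how accurate the resulting estimator is. Positivity alone does not ensure consistency, even with bounded components. For elliptical populations, where each unit is a random size times a Gaussian curve, the answer depends on the tail index $\alpha$ of the sizes. The selected dimension grows roughly like $n^{1-2/\alpha}$, remains random in the limit, and we identify its limit law. If $2<\alpha<4$, the estimator is equivalent to the ideal difference estimator for every square-integrable outcome. If $\alpha>4$, it is not $\sqrt n$-consistent for any outcome correlated with the squared size, and with bounded sizes its error is of order $1/\log n$. One additional constraint, on the sum of the squared components, restores the $\sqrt n$ rate for all $\alpha>4$.

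## 1. Introduction

Calibration (Deville and Särndal, 1992) adjusts sampling weights so that they reproduce known totals. With many totals the adjusted weights are unstable and some become negative. Bardsley and Chambers (1984) turned this symptom into a tuning device by relaxing the constraints until the negative weights disappear. Cardot, Goga and Shehzad (2017), hereafter CGS, carried the idea over to principal components (PCs). They calibrate on the first $\hat r$ components, where $\hat r$ is the largest dimension at which all the weights are positive. We call this the *positivity rule*.

The rule uses no outcome variable, which suits multipurpose surveys, and it performed well in their study of electricity consumption. Their theory, however, concerns a deterministic dimension $r$ with $r^3/n\to0$. Later work on regression estimators with many variables also takes the dimension as given (Portier and Segers, 2019; Ta *et al.*, 2020; Lei and Ding, 2021; Chauvet and Goga, 2022; Bouhadra and Dagdoug, 2026). In numerical integration, Migliorati and Nobile (2022) and Bělík, Narayan and Turnage (2026) give sufficient conditions for least squares weights to be positive at a given dimension. Such conditions do not say where the rule stops. We know of no result on the law of $\hat r$, or on the estimator it produces, when the number of variables is comparable to the sample size.

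We determine both for elliptical populations. The rule is stopped by the few largest sampled units, whereas the bias builds up over the whole sample. With heavy tails the rule stops before the bias matters, and with lighter tails it stops too late. The boundary is at the fourth moment, so the rule fails on the side where fourth moment assumptions such as that of CGS hold. On that side it can be repaired with a reduced form of another proposal of CGS, calibration on the second moments of the components.

Several ingredients are known. The leverage term in the bias of regression estimators appears in Cattaneo, Jansson and Ma (2019) and Lei and Ding (2021). The relation between leverage and size in elliptical samples is used by El Karoui (2010), and Niu *et al.* (2025) remove the bias of an inverted Gram matrix by a leverage reweighting. Conditioning on everything but signs is a classical device (Efron, 1969).

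Section 2 defines the rule and shows that it has no general design-based guarantee. Section 3 describes the selected dimension, Section 4 the selected estimator and Section 5 the repair. Section 6 concludes, and all proofs are in the Appendix.

## 2. The positivity rule

A simple random sample $s$ of size $n$ is drawn without replacement from $U=\{1,\ldots,N\}$ in order to estimate $t_y=\sum_{k\in U}y_k$. Let $z_{k1},\ldots,z_{kp}$ be the standardized principal components of unit $k$. The PC calibration weights $w_k(r)$ minimize $\sum_{k\in s}(w_k-N/n)^2$ subject to
$$\sum_{k\in s}w_k=N,\qquad \sum_{k\in s}w_kz_{kj}=\sum_{k\in U}z_{kj},\quad j=1,\ldots,r. \tag{2.1}$$
The selected dimension and estimator are
$$\hat r=\max\{r\le p:\ w_k(r)>0\text{ for all }k\in s\},\qquad \hat t_y=\sum_{k\in s}w_k(\hat r)\,y_k .$$

Positive weights keep $\hat t_y/N$ within the range of the observed outcomes, and one might hope that they also exclude harmful over-calibration. They do not.

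**Proposition 1.** *Let $n/N\to f\in(0,1)$. There are fixed populations, with $p\asymp n/\log n$ uniformly bounded principal components and eigenvalues in $[1,4]$, and an indicator variable $y$ with $t_y/N\to1/2$, such that*
$$\Pr(\hat r=p)\to1\qquad\text{and}\qquad \hat t_y/t_y\to 6/7\quad\text{in probability.}$$

At $r=p$, population and sample components give the same weights, and so does ridge calibration with zero penalty. The example therefore also covers the positivity rule for estimated components and for ridge calibration.

## 3. The selected dimension in elliptical populations

Proposition 1 shows that some structure is needed. We use the elliptical model for random curves, which in infinite dimension amounts to multiplying a Gaussian curve by an independent size (Boente, Salibián-Barrera and Tyler, 2014). From now on, probabilities refer jointly to the model and the design.

- **(A1)** The sample is independent of the population, $n/N\to f\in(0,1)$ and $p/n\to\gamma\in(0,1)$.
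- **(A2)** The units $(y_k,\rho_k,\xi_{k1},\xi_{k2},\ldots)$ are i.i.d. with a fixed law, and $z_{kj}=\rho_k\xi_{kj}$. The $\xi_{kj}$ are independent standard normal variables, independent of the size $\rho_k>0$. The size is not constant, $E\rho^2=1$ and $Ey^2<\infty$.
- **(A3)** The size has tail index $\alpha\in(2,\infty]$, in the following sense.
  - If $\alpha<\infty$, $\Pr(\rho>t)$ is regularly varying with index $-\alpha$. We choose $b_n$ with $n\Pr(\rho>b_n)\to1$, so that $b_n=n^{1/\alpha+o(1)}$.
  - If $\alpha=\infty$, all moments of $\rho$ are finite, and there are $t_0$ and $(t_n)$ such that $n\Pr(\rho>2t_n)\to0$ and, for large $n$, $n\Pr(t<\rho\le 2t)\ge\log^2n$ whenever $t_0\le t\le t_n$.

No regression model is assumed: $y_k$ may depend in any way on the size and the components. Student curves with $\alpha$ degrees of freedom have index $\alpha$. Lognormal, gamma, Weibull and bounded sizes have index $\infty$. The model version of the fourth moment condition (A6) of CGS is $E\rho^4<\infty$.

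The $z_{kj}$ are the components of the model covariance. The weights (2.1) depend only on the nested spaces that they span with the constant. If the columns are centered, orthogonalized in order and given decreasing variances, they become the exact principal components of a finite population. Propositions 2 and 3 thus also describe the estimator of CGS on that population.

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$, and let $W_1,W_2,\ldots$ be independent standard Brownian motions, independent of these points. For $\alpha<\infty$ define
$$X_i(t)=1+f\,t\,\Gamma_i^{-2/\alpha}+\sqrt{1-f}\;W_i\big(t\,\Gamma_i^{-2/\alpha}\big),\qquad T=\sup\Big\{t\ge0:\ \inf_iX_i(t)>0\Big\}. \tag{3.1}$$
Write $\rho_*=\max_{k\in s}\rho_k$.

**Proposition 2.** *Assume (A1)–(A3).*

*(i) We have $\hat r=O_p(n/\rho_*^2)$, and there are constants $c,C>0$ such that, with probability tending to one,*
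$$\frac{c\,n}{\rho_*^2\log n}\le\hat r\le\frac{C\,n}{\log n}.$$

*(ii) If $\alpha<\infty$, then $0<T<\infty$ almost surely and $b_n^2\,\hat r/n\to T$ in distribution.*

The proof shows that, as components are added, the weight of a large unit follows
$$\frac Nn\cdot\frac{1+f\ell+\sqrt{1-f}\,W(\ell)}{1+\ell},\qquad \ell=\frac{r\rho_k^2}{n},$$
with an independent Brownian motion for each such unit. A weight can turn negative and recover, which is why $T$ is a last exit time.

The limit is not degenerate. Let $\sigma\in(0,\infty]$ be the first zero of $1+f\ell+\sqrt{1-f}\,W(\ell)$. The number of paths $X_i$ that vanish before time $t$ is Poisson with mean $t^{\alpha/2}E\sigma^{-\alpha/2}$. Hence $\Pr(T>t)\ge\exp(-t^{\alpha/2}E\sigma^{-\alpha/2})>0$ for every $t$.

## 4. Asymptotic properties of the selected estimator

The variables $1,z_1,z_2,\ldots$ are orthonormal under the model. Put
$$\beta_j=E(yz_j),\qquad e=y-Ey-\sum_{j\ge1}\beta_jz_j .$$
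Our benchmark is the generalized difference estimator $\tilde t_y^{\rm diff}$ that uses all the components with their true coefficients. Its error is $(N/n)\sum_se_k-\sum_Ue_k$, so $\sqrt n\,N^{-1}(\tilde t_y^{\rm diff}-t_y)$ converges to $\mathcal N(0,(1-f)Ee^2)$.

**Proposition 3.** *Assume (A1)–(A3). Then $N^{-1}(\hat t_y-t_y)\to0$ in probability. Moreover:*

*(i) If $\alpha<4$, then*
$$N^{-1}(\hat t_y-t_y)=N^{-1}(\tilde t_y^{\rm diff}-t_y)+o_p(n^{-1/2}).$$

*(ii) If $E(|y|\rho^2)<\infty$, which always holds when $\alpha>4$, and $C_y=E(y\rho^2)-Ey$, then*
$$N^{-1}(\hat t_y-t_y)=N^{-1}(\tilde t_y^{\rm diff}-t_y)-(1-f)\,\frac{\hat r}{n}\,\{C_y+o_p(1)\}+o_p(n^{-1/2}). \tag{4.1}$$

*(iii) If $4<\alpha<\infty$, then $b_n^2N^{-1}(\hat t_y-t_y)\to-(1-f)\,C_y\,T$ in distribution. If $\alpha=\infty$ and $C_y\ne0$, then $n^{\epsilon}N^{-1}|\hat t_y-t_y|\to\infty$ in probability for every $\epsilon>0$. If in addition $\rho$ is bounded, $N^{-1}|\hat t_y-t_y|$ is of exact order $1/\log n$ in probability.*

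The constant $C_y$ is the covariance of $y$ and $\rho^2$. It is nonzero, for instance, when $t_y$ counts the units above a size threshold that splits the population. For such outcomes the orders are as follows, ignoring slowly varying factors in the first two rows.

| Sizes | $\hat r$ | Error of $\hat t_y/N$ |
|---|---|---|
| $2<\alpha<4$ | $n^{1-2/\alpha}$ | $n^{-1/2}$ |
| $4<\alpha<\infty$ | $n^{1-2/\alpha}$ | $n^{-2/\alpha}$ |
| bounded | $n/\log n$ | $1/\log n$ |

When $\alpha>4$ and $C_y\neq0$, any confidence interval centered at $\hat t_y$ with length $O_p(N/\sqrt n)$ has coverage tending to zero. At the boundary, when $t^4\Pr(\rho>t)$ has a finite positive limit, $\hat r$ is of order $\sqrt n$ and the two leading terms of (4.1) are comparable.

## 5. Calibration on one second moment

CGS suggest adding $r$ constraints on the squared components, with curved relationships in mind. We use only their average. Let
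$$q_k=\frac1r\sum_{j\le r}z_{kj}^2 ,$$
and let $w_k^+(r)$ be the weights obtained by adding $\sum_sw_kq_k=\sum_Uq_k$ to (2.1). Applying the positivity rule to these weights gives $\hat r^+$ and $\hat t_y^+$. Let $e^+$ be the residual of $y$ after projection on $1,\rho^2,z_1,z_2,\ldots$

**Proposition 4.** *Assume (A1)–(A3) with $4<\alpha\le\infty$. Then*
$$\sqrt n\,N^{-1}(\hat t_y^+-t_y)\to\mathcal N\big(0,(1-f)E(e^+)^2\big)\quad\text{in distribution},$$
*and $E(e^+)^2\le Ee^2$. Proposition 2(i) holds for $\hat r^+$. If $\alpha<\infty$, then $b_n^2\hat r^+/n\to T^+$ in distribution, where $T^+\ge T$ is defined by (3.1) with the drift $f\,t\,\Gamma_i^{-2/\alpha}$ replaced by $t\,\Gamma_i^{-2/\alpha}$.*

The repair does not work by making the rule stop earlier, since $T^+\ge T$. Calibration on $r$ components divides the systematic part of $w_k-1$ by about $1+r\rho_k^2/n$. This factor is almost affine in $q_k$, so the new constraint cancels the whole factor, and not just its first-order term. This matters because, at $r\asymp n/\log n$, every fixed power of $r/n$ exceeds $n^{-1/2}$.

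## 6. Discussion and concluding remarks

In elliptical populations the positivity rule limits the leverage of the largest units, and it controls the bias only when those units are large enough. For $\alpha<4$ it can be used as it stands. For $\alpha>4$ the variable $q$ has finite variance, and calibrating on it is sufficient. In both cases the weights are positive and do not depend on the outcome.

In the electricity study of CGS, with $n=600$ and $p=336$, the number of selected population components had mean 17.3 and interquartile range 17. A dimension below $\sqrt n$, with a spread as large as its mean, is what Proposition 2 predicts for heavy tails. The agreement is only qualitative, since we have not fitted the model to those data.

Propositions 2–4 are limited to simple random sampling and to the model (A2). They do not cover eigenvectors estimated from the sample, which are themselves influenced by the largest units. We do not know whether the threshold $\alpha=4$ persists in that case.

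## Appendix: Proofs

The positive constants $c,C$ do not depend on $n$ or $r$ and may change between lines. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm.

### Proof of Proposition 1

Let $m=\lfloor \log N/(2|\log(1-f)|)\rfloor$ and $p=\lfloor N/(8m)\rfloor$. Split $U$ into cells $A_1,\ldots,A_p$ of size $m$, cells $B_1,\ldots,B_p$ of size $3m$, and a remainder $U_0$. These three groups hold asymptotically $1/8$, $3/8$ and $1/2$ of the units. Put
$$\epsilon=\Pr(s\cap A_1=\emptyset)=N^{-1/2+o(1)},\qquad x_j=1_{A_j}+\epsilon1_{B_j},\qquad y=1_{U_0}.$$

The span of $1,x_1,\ldots,x_p$ has an orthogonal basis formed by the constant, the centered version of $\sum_jx_j$, and the variables $\sum_j\cos\{\pi i(j-1/2)/p\}x_j$ for $1\le i<p$. The nonconstant ones are bounded and have variances bounded away from zero. Rescale them to have distinct variances in $[1,4]$ and take them as auxiliary variables. They are their own principal components.

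Each $B_j$ is missed by $s$ with probability $N^{-3/2+o(1)}$. So, with probability tending to one, $s$ meets $U_0$ and every $B_j$. The weights $w(p)$ then exist and have the form $\lambda_0+\sum_j\lambda_jx_j$.

The events $\{s\cap A_j=\emptyset\}$ are negatively correlated and $p\epsilon\to\infty$, so $p\epsilon(1+o_p(1))$ of them occur. For each such $j$, calibration on $x_j$ gives $B_j$ the total weight $m/\epsilon+3m$. Together these cells receive $N/8+o_p(N)$.

For any other $j$, let $n_A\ge1$ and $n_B$ be the sample counts in $A_j$ and $B_j$. Then
$$\lambda_j=\frac{m(1+3\epsilon)-\lambda_0(n_A+\epsilon n_B)}{n_A+\epsilon^2n_B}=O(m+|\lambda_0|).$$
Uniformly in these $j$, each sampled unit of $B_j$ has weight $\lambda_0+o(1+|\lambda_0|)$, and $A_j$ has total weight $m\{1+o(1+|\lambda_0|)\}$. The constraint $\sum_sw_k=N$ becomes
$$N=\frac N8+\frac N8+\frac78\,n\lambda_0+o_p(N)(1+|\lambda_0|).$$
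Thus $\lambda_0\to6/(7f)$ in probability. The weights are constant on each cell, so they are all positive with probability tending to one. In that case $\hat r=p$ and $\hat t_y=\lambda_0|s\cap U_0|$, which gives the result. $\square$

### Preliminary results

We use the following standard facts.

**(F1)** For a standard normal vector $\xi$, $|\xi^TG\xi-\operatorname{tr}G|\le C(\sqrt x\|G\|_F+x\|G\|)$ with probability at least $1-2e^{-x}$ (Hanson–Wright; Vershynin, 2018, Theorem 6.2.1). Applied on a $1/4$-net of the sphere, this gives, for independent standard normal $\xi_k\in\mathbb R^r$ and with probability at least $1-2e^{-r}$,
$$\Big\|\sum_k\rho_k^2(\xi_k\xi_k^T-I)\Big\|\le C\Big\{\Big(r\sum_k\rho_k^4\Big)^{1/2}+r\max_k\rho_k^2\Big\}.$$

**(F2)** The singular values of an $m\times r$ standard normal matrix, $m\ge r$, lie within $\sqrt r+x$ of $\sqrt m$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).

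**(F3)** A polynomial $Y$ of degree at most two in independent signs, or in independent normal variables, satisfies $\|Y\|_{L^m}\le(m-1)\|Y\|_{L^2}$ for $m\ge2$ (O'Donnell, 2014, Chapters 9 and 11). Hence $|Y|\le C\log n\,\|Y\|_{L^2}$ with probability at least $1-n^{-10}$.

**(F4)** If $Y_0=0$ and $E(Y_r-Y_{r'})^4\le(V_r-V_{r'})^2$ for all $r'<r\le R$, where $0=V_0\le\cdots\le V_R$, then $E\max_{r\le R}Y_r^4\le CV_R^2$ (Móricz, 1976).

**(F5)** Let $\alpha<\infty$. Any fixed number of the largest sampled sizes, divided by $b_n$, converge jointly to the corresponding $\Gamma_i^{-1/\alpha}$ (Resnick, 1987). Potter's bounds and Karamata's theorem (Bingham, Goldie and Teugels, 1987) give, for some $t_0$ and all $t_0\le t\le b_n$,
$$c(b_n/t)^2\le n\Pr(t<\rho\le2t)\le n\Pr(\rho>t)\le C(b_n/t)^{\alpha+1},$$
and $nE\{(\rho/b_n)^m;\rho\le xb_n\}\to\alpha x^{m-\alpha}/(m-\alpha)$ for $m>\alpha$.

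**Notation.** We take $s=\{1,\ldots,n\}$ and identify a variable with the vector of its sampled values. The weights $w$ and $w^+$ are treated together, and every statement about $w^+$ assumes $\alpha>4$. For a given $r$, let $z_k=\rho_k\xi_k\in\mathbb R^r$ be the rows of the $n\times r$ matrix $Z$, and set
$$\theta=r/n,\quad \ell_k=\theta\rho_k^2,\quad A=Z^TZ,\quad P=ZA^{-1}Z^T,\quad M=I-P,$$
$$\tau=\sum_{k\notin s}z_k,\quad\zeta=ZA^{-1}\tau,\quad a_0=\frac{N-n}n,\quad g=q-\rho^2,\quad H(v)=a_0\sum_{k\in s}v_k-\sum_{k\notin s}v_k .$$
Thus $H(v)$ is the Horvitz–Thompson error for $v$. We write $P_r$ when the dimension matters. For $J\subset s$ let $A_J=\sum_{k\in s\setminus J}z_kz_k^T$. Put $L_k=z_k^TA_{\{k\}}^{-1}z_k$, so that $1-P_{kk}=1/(1+L_k)$.

Let $B=\mathbf 1$ for $w$, and $B=(\mathbf 1,q)$ for $w^+$. The weights are the only vector in the span of $(B,Z)$ that satisfies the constraints. They therefore equal
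$$\mathbf 1+MBa+\zeta,\qquad\text{where}\quad B^TMBa=a_0B^TM\mathbf 1-H(B)+a_0B^TP\mathbf 1-B^T\zeta. \tag{A.1}$$
The coordinates of $a$ are $a_1,a_2$, with the convention $a_2=0$ for $w$.

**Symmetry.** We may write $y_k$ as a function of $\rho_k$, the sequence $(\xi_{kj})_j$ and an independent uniform variable. Every such function is the sum of an even and an odd part in that sequence. We may also write the sequence as an independent sign $\epsilon_k$ times a standard normal sequence. Given everything but the signs, $A$, $q$, $P_{kk}$ and all even variables are fixed. Moreover $P_{kl}=\epsilon_k\epsilon_lP^0_{kl}$ for a fixed projection $P^0$, and an odd variable has the form $v_k=\epsilon_kv_k^0$.

**Conditioning on the sizes.** Fix $0<\eta<1-2/\alpha$, with $\eta>1/2$ if $\alpha>4$. We only consider $n^\eta\le r\le p$. Choose $c_0>0$ such that $\Pr(c_0\le\rho\le1/c_0)>\gamma$ and $\rho$ is not constant on this event. Let $s_0=\{k\in s:c_0\le\rho_k\le1/c_0\}$. With probability tending to one:

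- the means of $\rho^2$ over $s$ and over $U\setminus s$ are $1+o(1)$, and $\rho_*^2\log^2n\le n^{1-\eta}$;
- $|s_0|\ge p+cn$, and the Gram matrix of $(1,\rho^2)$ on $s_0$ is at least $cnI$;
- if $\alpha>4$, then $\sum_U\rho_k^4\le Cn$ and $|H(\rho^2)|\le\sqrt n\log n$.

We condition on such sizes. "With high probability" (w.h.p.) means with conditional probability $1-O(n^{-5})$. Such bounds hold simultaneously over all $r$ and all units with probability tending to one.

**Lemma 1.** *Let $J\subset s$ be determined by the sizes, with $|J|\le r^{1/3}$. W.h.p.:*

*(a) $A_J\succeq cnI$, and for all $k\in s$, $|g_k|\le C\rho_k^2\sqrt{\log n/r}$ and $P_{kk}\le L_k\le C\ell_k$;*

*(b) $B^TMB\succeq cnI$;*

*(c) $|a_1-a_0|+|a_2|\le C\theta$.*

*Proof.* (a) Apply (F2) to $A_J\succeq c_0^2\sum_{s_0\setminus J}\xi_k\xi_k^T$ and (F1) to $\|\xi_k\|^2$. Then $L_k\le\|z_k\|^2/(cn)$.

(b) For $v=x_1\mathbf 1+x_2\rho^2$,
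$$\|Mv\|^2\ge c_0^2\min_{\lambda}\sum_{k\in s_0}(v_k/\rho_k-\xi_k^T\lambda)^2 .$$
The minimum is the squared distance from a vector in a fixed plane of $\mathbb R^{s_0}$ to a uniformly distributed subspace of codimension at least $cn$. By rotation invariance we may instead fix the subspace and span the plane by two normal vectors. Then (F2) shows that, w.h.p. and on the whole plane, the minimum is at least $c\sum_{s_0}v_k^2/\rho_k^2\ge cn(x_1^2+x_2^2)$. For $w^+$, replacing $\rho^2$ by $q$ is harmless because $\|g\|=o(\sqrt n)$.

(c) By (A.1) and (b), it suffices to show that $-H(B)+a_0B^TP\mathbf 1-B^T\zeta=O(r)$. The normal vectors $Z^T\mathbf 1$ and $\tau$ have norms at most $C\sqrt{nr}$ w.h.p., so $\|P\mathbf 1\|^2+\|\zeta\|^2\le Cr$. Since $H(\mathbf 1)=0$ and $\zeta=P\zeta$, the first coordinate is $O(r)$.

For the second coordinate we apply (F3) three times. Applied to all the $\xi_{kj}$, it gives
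$$|H(g)|\le C\sqrt{n/r}\,\log n. \tag{A.2}$$
Applied to $\tau$, it gives $|q^T\zeta|\le C\|q\|\log n$. Applied to the signs, it gives $|q^TP\mathbf 1-\sum_kq_kP_{kk}|\le C\|q\|\log n$. Finally $\sum_kq_kP_{kk}\le C\theta\sum_k\rho_k^4\le Cr$, $\|q\|\le C\sqrt n$, and $\sqrt n\log n\le r$. $\square$

The next lemma isolates the weights of a few units. Define $Q_{kl}=z_k^TA_J^{-1}z_l$ for $k,l\in J$, and
$$h_0=A_J^{-1}\tau,\qquad h_1=A_J^{-1}\sum_{l\in s\setminus J}z_l,\qquad h_2=\theta A_J^{-1}\sum_{l\in s\setminus J}q_lz_l ,$$
with $h_2=0$ for $w$. These three vectors are independent of $(\xi_k)_{k\in J}$.

**Lemma 2.** *Let $J$ be as in Lemma 1, with $\ell_k\le\log^4n$ on $J$. W.h.p., $\|h_0\|+\|h_1\|\le C\sqrt\theta$, $\|h_2\|\le C\theta$, $Q_{kk}\le C\ell_k$, and for either system of weights, uniformly in $k\in J$,*
$$(1+Q_{kk})w_k=1+Q_{kk}+a_1+a_2q_k+z_k^T\big(h_0-a_1h_1-\theta^{-1}a_2h_2\big)+o(1). \tag{A.3}$$
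*In particular, with $J=\{k\}$,*
$$(1+L_k)w_k=N/n+O\big(\theta+\ell_k+\sqrt{\ell_k\log n}\big)+o(1). \tag{A.4}$$

*Proof.* The bounds on $h_0$, $h_1$ and $Q_{kk}$ follow as in Lemma 1, and $\|h_2\|\le\theta\|q\|/\sqrt{cn}$. Normal tail bounds give, w.h.p.,
$$|z_k^Th_i|\le C\rho_k\|h_i\|\sqrt{\log n},\qquad |Q_{kl}|\le C\sqrt{\ell_k\ell_l\log n/r}\quad(k\ne l).$$

By (A.1), $w-\mathbf 1=Ba+Z\lambda$ for some $\lambda$, and $Z^T(w-\mathbf 1)=\tau$. Separating the units of $J$ in this last equation gives
$$\lambda=h-A_J^{-1}\sum_{l\in J}(w_l-1)z_l,\qquad h=h_0-a_1h_1-\theta^{-1}a_2h_2 .$$
Hence $(I+Q)(w_k-1)_{k\in J}=(a_1+a_2q_k+z_k^Th)_{k\in J}$. Each coordinate on the right is $O(\log^4n)$ and $Q\succeq0$, so $(w_k-1)_{k\in J}$ has norm $O(|J|^{1/2}\log^4n)$. The off-diagonal entries of $Q$ therefore contribute $O(|J|r^{-1/2}\log^9n)=o(1)$ to each row. This proves (A.3), and (A.4) follows from Lemma 1(c). $\square$

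### Proof of Proposition 2

Steps 1 to 4 apply to both $w$ and $w^+$.

*Step 1: lower bound.* Take $r=\lfloor cn/(\rho_*^2\log n)\rfloor$, which lies in $[n^\eta,p]$. For $c$ small enough, (A.4) shows that all the weights are positive with probability tending to one.

*Step 2: large dimensions.* Let $J$ be as in Lemma 2, with $\ell\le\ell_k\le\max(4,c_0^{-2})$ on $J$. Since $\operatorname{tr}A_J\le Cnr$, at least $r/2$ eigenvalues of $A_J^{-1}$ exceed $c/n$. The vector $\tau$ is normal, independent of the sampled units, with covariance at least $cnI$. So w.h.p. the distance from $h_0$ to $V=\operatorname{span}(h_1,h_2)$ is at least $c\sqrt\theta$.

Condition on the units outside $J$. For $k\in J$, consider the event that the projection of $\xi_k$ on $V$ has norm at most one and $z_k^Th_0\le-K$. On this event, and under the bounds of Lemmas 1 and 2, the right side of (A.3) is at most $C-K$, with $C$ independent of $K$. Fix $K>C$. These events are independent, and each has probability at least $ce^{-C/\ell}$. Therefore
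$$\Pr(\text{all weights at dimension }r\text{ are positive}\mid\text{sizes})\le\exp\big(-c|J|e^{-C/\ell}\big)+O(n^{-5}). \tag{A.5}$$

If $r\ge C_1n/\log n$, choose for $J$ any $\lfloor n^{1/4}\rfloor$ units of $s_0$. For $C_1$ large, $e^{-C/\ell}\ge n^{-1/8}$. Summing (A.5) over $r$ gives $\hat r\le C_1n/\log n$ with probability tending to one.

For smaller $r$, put $t=\sqrt{n/r}$, which exceeds $t_0$ for large $n$. Suppose that $n\Pr(t<\rho\le2t)\ge\log^2n$. Outside an event of probability $e^{-c\log^2n}$, we can choose for $J$ a set of $\lceil\frac12\log^2n\rceil$ units with $1<\ell_k\le4$. Then (A.5) excludes all such $r$ simultaneously.

If $\alpha=\infty$, we obtain $\hat r\le n/t_n^2\le4n/\rho_*^2$ with probability tending to one, which completes (i) in that case. If $\alpha<\infty$, put $r_n=n/b_n^2$. By (F5) we obtain $\hat r\le r_n\log^3n$ with probability tending to one.

*Step 3: Brownian representation.* Let $\alpha<\infty$ and $n^\eta\le r\le r_n\log^3n$, so that $\theta\le n^{-c}$. Take
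$$J=\{k\in s:\rho_k>b_n/\log^5n\}.$$
By (F5), with probability tending to one, $|J|$ is at most a power of $\log n$ and $\ell_k\le\log^4n$ for all $k$. For $k\notin J$ we have $\ell_k\le\log^{-7}n$, so these weights are positive by (A.4).

Let $S=\sum_{s\setminus J}\rho_k^2=n(1+o(1))$. By (F1), $\|A_J/S-I\|\le C\log^{-7/2}n$ w.h.p. The vector $\delta=\tau-a_0\sum_{s\setminus J}z_l$ has i.i.d. centered normal coordinates, which do not depend on $r$, with variance $nf^{-2}(1-f)(1+o(1))$.

We have $h_0-a_0h_1=A_J^{-1}\delta$, and for $k\in J$, w.h.p.,
$$|z_k^T(A_J^{-1}\delta-\delta/S)|\le C\sqrt{\ell_k\log n}\,\log^{-7/2}n=o(1).$$
The terms $(a_1-a_0)z_k^Th_1$ and $\theta^{-1}a_2z_k^Th_2$ are also $o(1)$, since $\theta\le n^{-c}$.

Given the sizes and $\delta$, the sequences $r\mapsto z_k^T\delta/S=S^{-1}\rho_k\sum_{j\le r}\xi_{kj}\delta_j$, $k\in J$, are independent normal processes with independent increments. They can be embedded in independent Brownian motions $W_k$ that are independent of the sizes and of $\delta$. Thus (A.3) becomes
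$$f(1+Q_{kk})w_k=1+fQ_{kk}+fa_2q_k+\sqrt{1-f}\,W_k(\tilde\ell_k)+o(1), \tag{A.6}$$
where $\tilde\ell_k$ and $Q_{kk}$ both equal $\ell_k(1+o(1))$. All the errors are uniform in $k\in J$ and $r$.

*Step 4: tightness.* Let $1\le2^j\le\log^3n$. A unit with $2^{-j/2}<\rho_k/b_n\le2^{1-j/2}$ belongs to $J$ and has $1<\ell_k\le8$ for all $r\in[2^jr_n,2^{j+1}r_n]$. Suppose that $W_k\le-K$ on $[1/2,9]$, for a large constant $K$. Then (A.6) makes its weight negative at all these dimensions, up to $r_n\log^3n$.

This Brownian event has a fixed positive probability. By (F5), the expected number of units in this size range is at least $c2^j$. So the probability that no unit has both properties is at most $\exp(-c2^j)$. Summing over $j\ge j_0$ and letting $j_0\to\infty$ gives $\hat r=O_p(r_n)$. Since $\rho_*=O_p(b_n)$, part (i) is proved.

*Step 5: convergence.* Now $a_2=0$. Let $X=\min(1/2,\inf_iX_i)$. By the Borel–Cantelli lemma, only finitely many $X_i$ go below $1/2$ on any bounded interval. So $X$ is continuous and $T>0$.

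Fix $0<x<K$. By a moment bound for the Brownian maximum, the probability that some $k\in J$ with $\rho_k\le\epsilon b_n$ has $|W_k|>1/4$ somewhere on $[0,2K\rho_k^2/b_n^2]$ is at most
$$C_K\,nE\{(\rho/b_n)^{2\alpha};\rho\le\epsilon b_n\}\to C_K\epsilon^\alpha .$$
Outside this event, (A.6) exceeds $1/2$ for all these units and all $r\le Kr_n$. The number of remaining units is tight, and their sizes converge by (F5). Letting $\epsilon\to0$, the minimum of $1/2$ and the quantities (A.6), taken at $r=\lfloor tr_n\rfloor$, converges in distribution to $X(t)$, uniformly on $[x,K]$.

Next, $\sup_{[x,K]}X$ has no atom at zero. Indeed, given the Poisson points, $(X_1(x),\ldots,X_m(x))$ has a density and is independent of the later increments. Adding the same number to its coordinates shifts $\sup_{[x,K]}\min_{i\le m}X_i$ by that number. This supremum thus has no atom, for every $m$, and almost surely some finite $m$ determines $X$ on $[x,K]$.

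It follows that the probability of positive weights at some $r\in[xr_n,Kr_n]$ tends to $\Pr(\sup_{[x,K]}X>0)$. Letting $K\to\infty$ and using Step 4,
$$\Pr(\hat r\ge xr_n)\to\Pr(T>x)\qquad\text{for all }x>0.$$
Step 4 then also gives $T<\infty$ almost surely. $\square$

### Proof of Proposition 3

Fix $K$ and put $R=\lfloor Kn/\max(\rho_*^2,\log n)\rfloor$. By Proposition 2(i), $\hat r\in[n^\eta,R]$ with limiting probability arbitrarily close to one when $K$ is large. It therefore suffices to prove expansions that are uniform on this range. All remainders below are uniform in this sense.

Call a sequence of variables $v$ *admissible* if it converges in $L^2$ to a variable orthogonal to all the $z_j$. Its even part $v^{\rm ev}$ and its odd part are then admissible too. Truncating $v$ shows that
$$\sum_kv_k^2\pi_k=o_p(n)\quad\text{whenever } 0\le\pi_k\le C\text{ and }\sum_k\pi_k=o_p(n). \tag{A.7}$$

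**Lemma 3.** *Let $v$ be admissible, and let $\omega\in\mathbb R^n$ be determined by the sizes, with $\max_k|\omega_k|\le1$. Then*
$$\|Pv\|=o_p(\sqrt n),\qquad v^T\zeta=o_p(\sqrt n),\qquad v^TP\omega=\sum_kv_k^{\rm ev}\omega_kP_{kk}+o_p(\sqrt n).$$

*Proof.* Let $v'$ be bounded and within $\epsilon$, in $L^2$, of the limit of $v$. At dimension $R'=\lfloor Kn/\log n\rfloor\ge R$, Bessel's inequality gives
$$E\|Z^Tv'\|^2\le n^2\sum_j\{E(v'z_j)\}^2+nR'\sup|v'|^2\le n^2(\epsilon^2+o(1)).$$
Since $\|P_rv\|\le\|P_{R'}v\|\le\|v-v'\|+\|Z^Tv'\|/\sqrt{cn}$ and $\epsilon$ is arbitrary, the first claim follows.

For the other claims we bound the conditional variance of each increment by $V_r-V_{r'}$, with $V$ nondecreasing and $V_R=o_p(n)$. Facts (F3) and (F4) then bound the maximum over $r\le R$ by $o_p(\sqrt n)$.

We have $v^T\zeta=\tau^T\hat\beta_r$, where $\hat\beta_r$ is the coefficient vector of $P_rv$, padded with zeros to dimension $R$. By Lemma 1(a), $\|\hat\beta_r-\hat\beta_{r'}\|^2\le\|(P_r-P_{r'})v\|^2/(cn)$. Given the sizes and the sampled units, we can thus take $V_r=C\|P_rv\|^2$.

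If $v$ is odd, then $v^TP\omega=\sum_l\epsilon_l\omega_l(P^0v^0)_l$. Given everything but the signs, we can take $V_r=\|P_rv\|^2$.

If $v$ is even, the remainder is $\sum_{k\ne l}\epsilon_k\epsilon_lv_k\omega_lP^0_{kl}$. As $P_r-P_{r'}$ is a projection, the squares in its $k$th row sum to its $k$th diagonal entry. We can thus take $V_r=2\sum_kv_k^2(P_r)_{kk}$, and $V_R=o_p(n)$ by (A.7). $\square$

The variable $e_n=y-Ey-\sum_{j\le n^\eta}\beta_jz_j$ is centered and admissible. It converges to $e$, and its even part is $u=y^{\rm ev}-Ey$. By (2.1), the estimation errors for $y$ and $e_n$ coincide. By (A.1), Lemma 1(c) and Lemma 3,
$$\sum_sw_k(r)y_k-t_y=a_1e_n^TM\mathbf 1+e_n^T\zeta-\sum_{k\notin s}e_{n,k}=H(e)-a_1\sum_ku_kP_{kk}+o_p(\sqrt n). \tag{A.8}$$
Here $H(e)=\tilde t_y^{\rm diff}-t_y$ and $a_1/N=(1-f+o_p(1))/n$. Consistency follows from $|\sum_ku_kP_{kk}|\le\|u\|\sqrt R=o_p(n)$.

(i) We have $P_{kk}\le CK\rho_k^2/\rho_*^2$. Splitting $u$ at a level $m$,
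$$\Big|\sum_ku_kP_{kk}\Big|\le mR+CK\Big(\sum_ku_k^2\,1_{|u_k|>m}\Big)^{1/2}\frac{(\sum_k\rho_k^4)^{1/2}}{\rho_*^2}.$$
When $\alpha<4$, (F5) gives $R=o_p(\sqrt n)$ and $\sum_k\rho_k^4=O_p(\rho_*^4)$. Letting $m\to\infty$ shows that the left side is $o_p(\sqrt n)$.

(ii) Let $\kappa=\operatorname{tr}A^{-1}$. Since $A\succeq cnI$ and $\operatorname{tr}A\le Cnr$, we have $c\theta\le\kappa\le C\theta$. The matrix $A_{\{k\}}^{-1}-A^{-1}$ has rank one and norm at most $C/n$. So (F1) gives $L_k=\kappa\rho_k^2(1+o(1))$ uniformly, that is,
$$P_{kk}=(1+o(1))\frac{\kappa\rho_k^2}{1+\kappa\rho_k^2}.$$
As $\kappa\le CK/\log n$, the law of large numbers and dominated convergence give $\sum_kv_kP_{kk}=n\kappa\{E(v\rho^2)+o_p(1)\}$ for every fixed variable $v$ with $E(|v|\rho^2)<\infty$. The choice $v=1$ yields
$$\kappa=\theta(1+o_p(1)). \tag{A.9}$$
The choice $v=u$, for which $E(u\rho^2)=C_y$, turns (A.8) into (4.1).

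(iii) Combine (4.1) with Proposition 2. We have $b_n^2=o(\sqrt n)$ when $4<\alpha<\infty$, and $\rho_*=o_p(n^\epsilon)$ for every $\epsilon>0$ when $\alpha=\infty$. $\square$

### Proof of Proposition 4

Steps 1 to 4 above prove Proposition 2(i) for $\hat r^+$. We may again work uniformly on $[n^\eta,R]$, where $\kappa\rho_*^2\le CK$.

*Step 1: the leverages are almost proportional to $q$.* We claim that, with $L=(L_k)_{k\in s}$,
$$\|\kappa g\|=o_p(1),\qquad\|L-\kappa\rho^2\|=o_p(1). \tag{A.10}$$
We have $|\kappa g_k|\le Cn^{-1}\rho_k^2|\sum_{j\le r}(\xi_{kj}^2-1)|$. Doob's inequality gives $\max_r\|\kappa g\|^2=O_p(R/n)$, which is the first claim.

Let $G_k$ be the traceless part of $A_{\{k\}}^{-1}$. By the rank-one bound above, $L_k-\kappa q_k=z_k^TG_kz_k+O(q_k/n)$. With $S=\sum_s\rho_k^2$, we have $\|G_k\|\le C/n$ and
$$\|G_k\|_F\le\|A^{-1}-I/S\|_F+C/n\le Cn^{-2}\|A-SI\|_F+C/n.$$
The norm $\|A-SI\|_F$ increases with $r$. At $r=R$ its conditional second moment is $R(R+1)\sum_s\rho_k^4\le CR^2n$. Applying (F1) to each $z_k^TG_kz_k$ and using $\|\rho^2\|\le C\sqrt n$, we get
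$$\|L-\kappa q\|=O_p\Big(\frac{R\sqrt{\log n}}n+\frac{\log n}{\sqrt n}\Big)=o_p(1).$$
Together with the first claim, this proves the second.

*Step 2: comparison weights.* Put $w^*=\mathbf 1+a_0M(\mathbf 1+\kappa q)+\zeta$. Its estimation error for a variable $v$ is
$$D^*(v)=H(v)+a_0v^T\{M(\mathbf 1+\kappa q)-\mathbf 1\}+v^T\zeta .$$
We show that
$$D^*(v)=H(v)+o_p(\sqrt n)\ \text{ for admissible }v,\qquad D^*(g)=o_p(\sqrt n). \tag{A.11}$$

By (A.10), replacing $\kappa q$ with $\kappa\rho^2$ changes $D^*(v)$ by $o_p(\|v\|)$. We then use Lemma 3 with $\omega=\mathbf 1$ and with $\omega=\rho^2/\rho_*^2$. For even $v$,
$$v^T\{M(\mathbf 1+\kappa\rho^2)-\mathbf 1\}=\sum_kv_k\frac{\kappa\rho_k^2-L_k}{1+L_k}+o_p(\sqrt n)=o_p(\sqrt n),$$
by (A.10) and the Cauchy–Schwarz inequality.

For odd $v$, the same expression equals $\kappa\sum_kv_k\rho_k^2+o_p(\sqrt n)$, and $\kappa\le CR/n$. The signed sum $(R/n)\sum_kv_k\rho_k^2$ does not depend on $r$. Its conditional variance is $\sum_kv_k^2(R\rho_k^2/n)^2=o_p(n)$, by (A.7). This proves the first part of (A.11).

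The variable $g$ is even but depends on $r$, so we use (F3) and a union bound in place of Lemma 3. Both $g^T\zeta$ and $\sum_{k\ne l}g_kP_{kl}(1+\kappa\rho_l^2)$ are $O(\|g\|\log n)$ w.h.p., and the diagonal term is $o_p(\|g\|)$ as before. Since $\|g\|\le C\sqrt{n^{1-\eta}\log n}$ and (A.2) holds, $D^*(g)=o_p(\sqrt n)$.

*Step 3: conclusion.* By (A.1), $w^+=w^*+MB\Delta$ with $\Delta=a-a_0(1,\kappa)^T$. Calibration on $B$ gives
$$B^TMB\,\Delta=-\big(D^*(\mathbf 1),\,D^*(q)\big)^T.$$
The variables $1$ and $\rho^2$ are admissible, so the right side is $O_p(\sqrt n)$ by (A.11). Lemma 1(b) gives $\Delta=O_p(n^{-1/2})$.

Write $y=\mu+\beta_0\rho^2+\sum_j\beta_jz_j+e^+$, and set
$$\tilde e=y-\mu-\beta_0q-\sum_{j\le n^\eta}\beta_jz_j=e^++\sum_{j>n^\eta}\beta_jz_j-\beta_0g .$$
The estimation errors of $w^+$ for $y$ and $\tilde e$ coincide, and they equal $D^*(\tilde e)+\tilde e^TMB\Delta$. By (A.11), $D^*(\tilde e)=H(e^+)+o_p(\sqrt n)$.

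Since $e^+$ is orthogonal to $1$ and $\rho^2$, and $\|g\|=o_p(\sqrt n)$, the law of large numbers gives $\tilde e^TB=o_p(n)$. Lemma 3 gives $\|P\tilde e\|=o_p(\sqrt n)$. Hence $\tilde e^TMB=o_p(n)$, and
$$\hat t_y^+-t_y=H(e^+)+o_p(\sqrt n).$$
The central limit theorem gives the stated law. The inequality $E(e^+)^2\le Ee^2$ holds because $e^+$ is the residual from a larger space.

Finally, $a_2=a_0\kappa+O_p(n^{-1/2})$ and $\rho_*^2=o_p(\sqrt n)$. With (A.9), this gives $fa_2q_k=(1-f)\ell_k+o_p(1)$ uniformly. The drift in (A.6) is therefore $\ell_k$ instead of $f\ell_k$, and Step 5 of the proof of Proposition 2 yields the limit $T^+$. $\square$
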